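# Predicting Dynamic Difficulty: Near-Optimal Regret against Oblivious Players that Drift and Jump

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic difficulty adjustment, a game repeatedly chooses one of $K$ partially ordered settings and learns only whether it was too easy, just right, or too difficult. Missura and Gärtner asked for better guarantees under realistic assumptions, and described a realistic player as one who changes gradually but sometimes jumps. We determine the minimax regret against oblivious players of this kind on every finite partially ordered set, up to a factor polylogarithmic in $K$ and the horizon $T$. Suppose the player makes $J$ arbitrary jumps and otherwise changes $V$ labels in total. Let $d_k$ be the largest size of a union of $k$ antichains, so that $w=d_1$ is the width. We give $(i)$ a randomised algorithm that knows neither $V$ nor $J$ and has expected regret
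$$\tilde O\Big(w+\sqrt V+\inf_{k}\big\{J/k+\sqrt{d_kJ}\big\}\Big),$$
and $(ii)$ a matching lower bound whenever $w,V,J\le T$. In particular, if at most one label changes per round, the regret is $\tilde O(w+\sqrt T)$.

## 1 Introduction

A game that adapts its difficulty has to follow a person whose abilities change. Missura and Gärtner [8] modelled this as online prediction on a partially ordered set. Their algorithm POSM makes $O(w(M+\ln K))$ mistakes, where $M$ is the number of mistakes of the best static setting. In their experiments with 'smooth' players it did much better, and they left open whether realistic assumptions allow better bounds. They also suggested such an assumption: the set of suitable settings usually moves by one vertex at a time and occasionally jumps.

We determine, up to logarithmic factors, what this assumption is worth when the player is oblivious, that is, does not react to the settings offered. The regret is a sum of three costs.

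- The initial search costs the width $w$.
- Gradual change costs $\sqrt V$, whatever the order. This cost would remain even if all labels were revealed after every round.
- Jumps cost an amount determined by the numbers $d_k$. On a long chain it is $J^{2/3}$.

Beyond these terms, the horizon and the number of settings enter only through logarithms.

We state the model (in Section 2), compare it with earlier work (in Section 3), describe an algorithm that needs only the order and the horizon (in Section 4), and bound its regret (in Section 5). We then prove the matching lower bound and show that neither randomisation nor obliviousness can be dropped (in Section 6). The results are theoretical. The constants and logarithmic factors are large, and we report no experiments.

## 2 Formalisation

Let $(\mathcal K,\succ)$ be a set of $K\ge2$ settings, also called vertices, partially ordered by 'more difficult than'. Before the game, the *player* fixes labellings $o_1,\dots,o_T:\mathcal K\to\{+1,0,-1\}$. The labels mean 'too easy', 'just right' and 'too difficult', and $x\succ y$ implies $o_t(x)\le o_t(y)$. In round $t$,

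1. the *master* plays a vertex $x_t$, possibly at random, and
2. it observes $o_t(x_t)$.

Vertices labelled $0$ are *green*, and $g_t\in\{0,1\}^{\mathcal K}$ is their indicator vector. There need not be any. The *regret* is
$$\max_{x\in\mathcal K}\sum_{t=1}^Tg_t(x)-\mathbb E\sum_{t=1}^Tg_t(x_t),$$
the expected number of mistakes minus $M$.

Let $v_t$ be the number of vertices on which $o_t$ and $o_{t+1}$ differ. For integers $V,J\ge0$, a *$(V,J)$-player* is one for which the $v_t$ sum to at most $V$ after at most $J$ of them, the *jumps*, are discarded. Put
$$F(J)=\inf_{k\in\{1,2,\dots\}}\Big\{\frac Jk+\sqrt{d_kJ}\Big\},\qquad R(V,J)=w+\sqrt V+F(J).$$
For the two kinds of order used in [8], this gives the following rates.

| Order | $R(V,J)$, up to constants |
|---|---|
| chain of $K$ vertices | $1+\sqrt V+\min\{J^{2/3},\sqrt{KJ}\}$ |
| $n\times n$ grid | $n+\sqrt V+\min\{n^{1/3}J^{2/3},\,n\sqrt J\}$ |

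The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(KT)$.

## 3 Related Work

If the labels never change, the task is the search problem of Linial and Saks [6]. The numbers $d_k$ are those studied by Greene and Kleitman [5].

Ignoring the order gives an adversarial bandit problem, with regret $\tilde O(\sqrt{KT})$ [1]. For $J=0$, the path-length bound of Wei and Luo [10] gives $\tilde O(K+\sqrt{KV})$; see [11] for a recent second-order refinement. For oblivious adversaries, Bubeck, Li, Luo and Wei [4] proved $\tilde O(K^2+K^{1/3}V^{1/3}T^{1/6})$ and expected a leading term $\sqrt V$ to be possible. On an antichain our bound has this form, for binary losses. However, any bound that ignores the order is at least of order $\min\{K,T\}$, and an $\ell_1$ path length charges up to $K$ for a single jump. Most of our work goes into removing these two costs.

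On a chain, Okoroafor et al. [9] estimate an adversarial distribution function by sandwiching it between queries at quantiles. Zuo [12] studies sums of an increasing and a decreasing loss on a total order. That work proves a lower bound $\Omega(\min\{\sqrt{KT},T^{2/3}\})$ with one observation per round, and regret $\tilde O(\sqrt T)$ with two simultaneous observations. The upper bound uses telescoping differences of pairs with prescribed marginals. We use both sandwiches and telescoping differences, but have one observation per round and cannot tell when two observations refer to the same labelling.

Three further ingredients have precedents. Paying for estimation variance by favouring the better of recently observed actions appears in [4] and, with free hints, in [2]. Our regulariser is a chain-wise variant of the entropy and log-barrier hybrid of [3]. The lower bound for jumps uses the change of measure of [1].

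## 4 Algorithm

The master keeps a belief $p$ and updates it from short *tests*. A test is noisy only where labels change or differ. Where they differ without changing, a *gamble* earns back the cost of the noise by leaving a vertex that is not green. The cost of jumps is limited by *gates*, which switch off most fine-grained tests and substitute a coarse upper estimate.

Let $L=\max\{L_0,2\lceil\log_2(KT)\rceil\}$, where the integer $L_0$ is a sufficiently large absolute constant. Until the proof of Theorem 1, hidden constants do not depend on $L_0$. Put
$$B=2L+2,\quad \alpha=\tfrac1B\big(1-\tfrac1B\big)^{B-1}=\Theta(L^{-1}),\quad \delta=\tfrac1{5L},\quad \epsilon=\tfrac{\alpha\delta}{128}=\Theta(L^{-2}).$$
Partition $\mathcal K$ into a set $\mathcal C$ of chains by repeatedly removing a longest chain. The belief lies in the set $\mathcal P$ of distributions on $\mathcal K$ with all entries at least $1/(KT)$.

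### 4.1 Cells and Blocks

Fix $p\in\mathcal P$ and a learning rate $\eta\in(0,1]$. For $I\subseteq\mathcal K$, let $\bar I$ be the union of the chains of $\mathcal C$ that meet $I$. Put
$$\rho_I=\min\{\eta,p(\bar I)\},\qquad k_c=\big\lceil\sqrt{p(c)/\eta}\,\big\rceil\quad(c\in\mathcal C).$$

Scan each chain $c$ from the bottom. Close a *cell* as soon as its mass reaches $\epsilon\rho_c$, and call its last vertex its *leader*. Stop once the closed cells have total mass at least $p(c)/2$, which happens because $\epsilon\rho_c\le p(c)/2$. The last leader is the *centre*. Scan the vertices above the centre in the same way from the top, and add any unfinished remainder to the centre's cell. Vertices that are not leaders are *followers*. By construction:

- **(C1)** Each cell is an interval of $c$ of mass at least $\epsilon\rho_c$. Its followers have total mass below $2\epsilon\rho_c$.
- **(C2)** The leader of a follower lies between that follower and the centre, or is the centre. The cells with leaders at or below the centre have mass at least $p(c)/2$, and so do those with leaders at or above it.

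Let $q$ be obtained from $p$ by moving the mass of each cell to its leader. For a union $I$ of cells, $y\sim I$ denotes a fresh draw from $q$ conditioned on $I$.

The cells of $c$ with the same value of $\lfloor\log_2(\text{mass})\rfloor$ form a *row*. A chain has at most $L$ rows. For a row of $r$ cells, put $b=\lceil r/k_c\rceil$ and $h=2+\lceil k_c/b\rceil$. Cut the row into consecutive *blocks* $C_1\prec\dots\prec C_\ell$ of between $b$ and $2b$ cells. Then $\ell\le k_c$, and the masses of these blocks differ by a factor of at most $4$.

For $i<1$, let $C_i$ be a dummy leader that is always too easy. For $i>\ell$, let it be one that is always too difficult. When a procedure for $C_j$ calls for a dummy, the master plays a draw from $C_j$ and uses the dummy's label.

Finally, make all blocks of all chains the leaves of a binary tree of depth at most $L$, and identify each node with the union of its blocks. A *pair* $(I,I')$ is either a non-root node and its parent, or a cell and its block.

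### 4.2 Experiments

An experiment occupies a *window* of $B$ rounds. It has a designated leader $y$, which it plays whenever nothing else is prescribed. It uses three devices.

**Gate of $C_j$.** In each of the first $L$ rounds, toss a fair coin and play either a low probe drawn from $C_{j-h}$ or a high probe drawn from $C_{j+h}$. The gate is *open* if, for some $\vartheta\in\{-\frac12,\frac12\}$, all low probes return labels above $\vartheta$ and all high probes return labels below it.

**Comparison of $y$ with $y'$** for a property of labels. Play $y'$ in the penultimate round, and let $f_0\in\{0,1\}$ record whether it has the property. In the last round play $y$ or $y'$ according to a fair coin, and record $f_1$ likewise. Return $2(f_1-f_0)$ in the first case and $-2(f_1-f_0)$ in the second. The mean is the indicator of the property for $y$ minus that for $y'$, both in the last round.

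**Detour.** When an experiment proposes a detour, toss a fair coin. On heads take the detour. On tails play $y$ until the window ends. Let $\omega$ be the number of green plays in the window after the toss, with sign $+$ for heads and $-$ for tails. Without a toss, $\omega=0$.

Each experiment $e$ has a weight $m_e$. A *test* also has a target $I_e$ and returns a number $\xi_e\in[-4,4]$. There are four kinds of test and two kinds of gamble.

1. **Drift test** (target $\mathcal K$, weight $1$). Play $y\sim\mathcal K$ throughout. Return its green indicator in the last round minus that in the first.
2. **Pair test**, for each pair $(I,I')$ (target $I$, weight $p(I)$). Compare $y\sim I$ with $y'\sim I'$ for being green. For a cell and its block, run the block's gate first, and replace the result by $0$ if it is closed.
3. **Sandwich tests**, two for each block $C_j$ (target $C_j$, weight $p(C_j)$). Run the gate. One test compares $y\sim C_j$ with $y'\sim C_{j-1}$ for being too difficult. The other compares $y\sim C_j$ with $y'\sim C_{j+1}$ for being too easy. Replace the result by $0$ if the gate is open.
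4. **Follower test**, for each cell with followers (target its followers, weight $2\epsilon\rho_c$). Run the gate of its block, then play its leader $y$.
   - If the gate is closed, return $0$.
   - If it is open and $y$ is green, return the indicator that $y$ is not green in the last round.
   - Otherwise propose the following detour, and return $0$ on tails. Do a binary search in the cell, and return $2$ if it meets a green vertex. If not, it ends with at most two witnesses: every vertex of the cell is at or below one observed too easy, or at or above one observed too difficult. In the last round play a uniformly chosen witness. Return $4$ if its label differs from the one observed, and $0$ otherwise.
5. **Pair gamble**, for each pair $(I,I')$ (weight $\epsilon\rho_I$). Draw $y\sim I$ and $y'\sim I'$, and swap them with probability $\frac12$. If $y$ is not green in the penultimate round, propose the detour of playing $y'$ in the last. For a cell and its block, run the gate first, and propose the detour only if it is open.
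6. **Search gamble**, for each chain $c$ (weight $\rho_c$). Play $y\sim c$ in the first round. If it is not green, propose a binary search for a green vertex of $c$ as a detour.

A binary search takes at most $L$ rounds, so each experiment fits into its window. By (C1), every nonempty union $I$ of cells has $\epsilon\rho_I\le p(I)$. Hence every test satisfies
$$p(I_e)\le m_e,\qquad \epsilon\rho_{I_e}\le m_e\le\rho_{I_e}/\eta.\tag{1}$$

The *nominal* play of an experiment is its play when no detour is taken. It does not depend on the observations. Let $\nu_{e,i}$ be its distribution in step $i$.

To *run a window*, choose experiment $e$ with probability $\delta m_e$. With the remaining probability, play in each step $i$ from $q-\delta\sum_em_e\nu_{e,i}$, normalised. Observation 1.2 shows that this is well defined. The window yields $\omega$ and an estimate $z$, where $z=\xi_e\mathbf 1_{I_e}/(\delta m_e)$ if a test $e$ was chosen and $z=0$ otherwise.

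### 4.3 The Master

Let $D_\Psi$ be the Bregman divergence of the convex function
$$\Psi(p)=-L^7\sum_{c\in\mathcal C}\Big(\frac{S_c(p)}\eta+\ln S_c(p)\Big),\qquad S_c(p)=\sum_{x\in c}p_x(1-\ln p_x).$$
Each round receives an independent bit that equals $1$ with probability $1/B$. A window is *active* if its bits read $0\cdots01$. This has probability $\alpha$, and active windows are disjoint.

---

**Algorithm 1** GAMBLING POSET MASTER (GPM)

**Require:** $(\mathcal K,\succ)$ and $T$. The algorithm halts after round $T$.

1: **for** each phase $\eta=1,\frac12,\frac14,\dots$ **do**
2: $\quad$ let $p=\operatorname{argmin}_{\mathcal P}\Psi$ and $Z=0$; draw fresh bits for the remaining rounds
3: $\quad$ **while** $Z\le4L^9/\eta$ **do**
4: $\qquad$ form the cells, blocks and $q$ from $p$
5: $\qquad$ **if** an active window starts now **then**
6: $\qquad\quad$ run the window, obtaining $z$ and $\omega$
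7: $\qquad\quad$ let $p^+=\operatorname{argmax}_{u\in\mathcal P}\{\langle u,z\rangle-D_\Psi(u,p)\}$
8: $\qquad\quad$ add $Y=\langle p^+,z\rangle/\alpha-\omega$ to $Z$, and let $p=p^+$
9: $\qquad$ **else** play one draw from $q$

---

The account $Z$ is an observable proxy for the regret. When it exceeds its budget, the master restarts with half the learning rate.

## 5 Theory

Our main result is the following bound.

**Theorem 1.** *On every finite partially ordered set, for all $V,J$ and every oblivious $(V,J)$-player, the regret of* GPM *is* $O\big(R(V,J)\ln^{11}(KT)\big)$.

**Observation 1.1.** *For every integer $k\ge1$ we have $\sum_c\min\{|c|,k\}\le Ld_k$. In particular, $|\mathcal C|\le Lw$.*

*Proof.* Just before $c$ is removed, the $n$ remaining vertices contain no longer chain. They are therefore a union of $|c|$ antichains [7]. Taking the $\min\{|c|,k\}$ largest gives $\min\{|c|,k\}\le d_k|c|/n$. The ratios $|c|/n$ sum to at most $\sum_{i\le K}1/i\le L$. $\square$

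Up to and including Proposition 1.4, we fix $p$, $\eta$ and one window. Let $g^-$ and $g$ be the green indicators in its first and last rounds. Probabilities and expectations of $\xi_e$ are conditional on $e$ being chosen.

**Observation 1.2.** *Running a window is well defined, and its expected number of green plays is $\sum_t\langle q,g_t\rangle+\mathbb E\omega$, where $t$ ranges over the window.*

*Proof.* We bound $\sum_em_e\nu_{e,i}$ coordinatewise. The drift test and the search gambles contribute at most $2q$. The tests and gambles of tree pairs contribute at most $4Lq$.

The remaining experiments have total weight at most $6p(C_j)$ for each block $C_j$. They play either their own cell's leader, contributing at most $4q$, or a draw from $C_{j+j'}$ with $j'\in\{0,\pm1,\pm h\}$, contributing at most $6\cdot5\cdot4\,q$. The total is at most $(4L+126)q\le q/\delta$.

Thus the nominal play has distribution $q$ in every step. At a detour toss, the expected advantage over the nominal play is half the gain on heads minus half the gain on tails. This is also the expectation of $\omega$. $\square$

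We next show that the estimate is optimistic, however the labels change.

**Proposition 1.1.** *For all $x\in\mathcal K$ we have $\mathbb Ez(x)\ge g(x)-\langle q,g^-\rangle$.*

*Proof.* Let $x$ have leader $y$ and lie in the block $C_j$, whose gate is open with probability $\gamma$. Write $g(I)$, $\mathrm{easy}(I)$ and $\mathrm{diff}(I)$ for the probabilities of the three labels of a draw from $I$ in the last round. Put
$$U_j=1-\mathrm{diff}(C_{j-1})-\mathrm{easy}(C_{j+1}).$$
Then
$$U_j-g(C_j)=[\mathrm{diff}(C_j)-\mathrm{diff}(C_{j-1})]+[\mathrm{easy}(C_j)-\mathrm{easy}(C_{j+1})],\tag{2}$$
and both brackets are nonnegative. So $U_j\ge0$. If $x$ is green then $U_j=1$. Hence $U_j\ge g(x)$.

We have $\mathbb Ez(x)=\sum_{e:x\in I_e}\mathbb E\xi_e$. The drift test and the tree pairs telescope to $g(C_j)-\langle q,g^-\rangle$. As the player is oblivious, the gate is independent of the other draws of an experiment. The cell's pair test therefore contributes $\gamma(g(y)-g(C_j))$, and the sandwich tests contribute $(1-\gamma)(U_j-g(C_j))$. So far the sum is
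$$\gamma g(y)+(1-\gamma)U_j-\langle q,g^-\rangle.$$

The follower test is nonnegative. It remains to show that its mean is at least $\gamma$ when $g(x)=1$ and $g(y)=0$. Suppose the gate is open. If $y$ is seen green, the test returns $1$. Otherwise, on heads, either the search meets a green vertex or some witness has changed its label, because $x$ is green in the last round. In both cases the mean on heads is at least $2$. $\square$

Call a vertex *unsteady* if its label is not constant in the window, and a set unsteady if it contains such a vertex. Let $n_c$ count the unsteady vertices of $c$. The cost of the window will be
$$\kappa=\eta\sum_c\min\{n_c,k_c\}.$$
Either $\kappa\ge\eta$, or $\kappa=0$ and no label changes. Note also that $p(c)/k_c\le\eta k_c$.

**Proposition 1.2.** *Consider a row of $r$ cells in the chain $c$, and let $\gamma_j$ be the probability that the gate of $C_j$ is open.*

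*(a) We have $b\sum_j\gamma_j=O(k_c+r/k_c)$.*

*(b) If $n_c\le k_c$ or $r\le k_c$, all sandwich tests of the row return $0$.*

*Proof.* (a) Fix $\vartheta$. Say that $j$ *fits* in a round if $C_{j-h}$ has a leader labelled above $\vartheta$ and $C_{j+h}$ has one labelled below it. If $j<j'$ both fit, then $j'-h\le j+h$. So at most $2h+1$ indices fit in any round, and at most $4h+2$ fit in at least half of the gate's rounds.

In a round in which $j$ does not fit, its probe fails with probability at least $\frac12$. Each remaining index thus passes all probes with probability at most $2^{-L/2}\le1/K$. Summing over both thresholds gives $\sum_j\gamma_j\le8h+6$. Finally, $bh\le3b+k_c$.

(b) If $r\le k_c$, all probes are dummies and the gate is open. Now let $n_c\le k_c$. If the leaders of $C_{j-1},C_j,C_{j+1}$ share one label throughout the window, both comparisons return $0$. Otherwise choose $\vartheta$ separating two labels that occur among them.

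In some round, all leaders in blocks of index at most $j-2$ are then labelled above $\vartheta$. Suppose a low probe returns a label below $\vartheta$. It is not a dummy, and at that time the at least $(h-2)b\ge k_c$ leaders of $C_{j-h+1},\dots,C_{j-2}$ are also below $\vartheta$. With the probe, these are more than $k_c$ unsteady vertices, a contradiction. High probes are symmetric, so the gate is open. $\square$

Define the *noise* of the window by
$$N=\sum_{\text{tests }e}\rho_{I_e}\Pr(\xi_e\ne0).$$
The central step is that the gambles pay for both noise and optimism, up to $\kappa$.

**Proposition 1.3.** *There is an absolute constant $A$ such that $W=\mathbb E\omega+A\kappa$ satisfies*
$$W\ge\kappa,\qquad N=O(L^3W),\qquad \mathbb E\langle p,z\rangle\le\langle p,g-g^-\rangle+\tfrac{\alpha}2W+O(\kappa).$$
*If $\kappa=0$, then also $\Pr(\omega\neq0)\le W$.*

*Proof.* Let $\gamma_I$ be the probability that the gate is open for a cell pair, and $1$ for a tree pair. Call a chain *promising* if it is steady and contains a green vertex, but its centre is not green. With $y\sim I$ and $y'\sim I'$, define
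$$D=\sum_{(I,I')}\rho_I\gamma_I\Pr\big(g(y)\ne g(y')\big),\qquad H=\sum_{c\text{ promising}}\rho_c,$$
$$Q=\sum_{(I,I')}\rho_I\gamma_I\big[\Pr(y\text{ unsteady})+\Pr(y'\text{ unsteady})\big]+\sum_{\text{unsteady cells }I}\rho_I\gamma_I.$$

*Changes.* We claim that $Q=O(L^2\kappa)$. A chain has at most $\min\{n_c,Lk_c\}$ unsteady blocks. Each lies in the parent of at most $2L$ tree pairs, so tree pairs contribute at most $4L^2\kappa$.

Cell masses within a block differ by a factor of at most $2$. A block $C_j$ with $a_j\le 2b$ unsteady cells therefore contributes at most $4\rho_c\gamma_ja_j$ to the remaining terms. Summed over the chain, this is at most $4\eta n_c$. The chain has at most $L$ rows and $p(c)/(\epsilon\rho_c)$ cells, so by Proposition 1.2(a) the sum is also
$$O\Big(\rho_cLk_c+\frac{p(c)}{\epsilon k_c}\Big)=O(L^2\eta k_c).$$
This proves the claim.

*Gains.* Always $\omega\ge-B$, and $\omega\ge0$ if the designated leader is steady. As $\omega$ is an integer, this proves the last assertion.

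In a pair gamble whose gate, if any, is open, the mean of $\omega$ given the swapped draws is at least
$$\tfrac12\mathbf 1[g(y)=0,\ g(y')=1]-\mathbf 1[y\text{ unsteady}].$$
Pair gambles thus contribute at least $\delta\epsilon(D/4-Q)$ to $\mathbb E\omega$.

On a promising chain, the search gamble starts at a non-green leader with probability at least $\frac12$, by (C2), and its search succeeds. Search gambles thus contribute at least $\delta(H/4-B\kappa)$. Follower tests contribute at least $-2\delta\epsilon BQ$. All negative terms are $O(\kappa)$, so for a suitable $A$,
$$W\ge\tfrac\delta4(\epsilon D+H)+\kappa.\tag{3}$$

*Noise.* The drift test contributes at most $\kappa$ to $N$. Pair tests contribute at most $D+Q$. Sandwich tests contribute at most $2L\kappa$, by Proposition 1.2(b).

The follower test of a steady cell returns $0$ unless the cell has a green follower and a non-green leader. The green vertices of a chain form an interval, so there are at most two such cells per chain. If a steady chain has one, it is promising by (C2). The contribution $N_f$ of follower tests is therefore at most $2H+Q+2\kappa$. Altogether, by (3),
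$$N\le D+2H+O(L^2\kappa)=O(L^3W).$$

*Optimism.* We bound $\mathbb E\langle p,z\rangle=\sum_ep(I_e)\mathbb E\xi_e$ by kind of test.

- The drift test gives $\langle q,g-g^-\rangle$. In any round, at most two cells of $c$ mix green and non-green vertices. By (C1), replacing $q$ with $p$ changes the chain's term by at most $8\epsilon\rho_c$, and by nothing if $c$ is steady. This leaves $\langle p,g-g^-\rangle+O(\kappa)$.
- Pair tests sum to zero over the children of each node and over the cells of each block.
- The sandwich tests of a row vanish unless $n_c>k_c$ and $r>k_c$. In that case each block has at most $8/k_c$ times the mass of the row, and the quantities (2) sum to at most $2$. The chain contributes at most $16p(c)/k_c\le16\eta k_c$, so the total is at most $16\kappa$.
- Follower tests give at most $8\epsilon N_f\le16\epsilon H+O(\kappa)$. By (3), $16\epsilon H=\alpha\delta H/8\le\alpha W/2$. $\square$

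The noise also controls how far the belief moves.

**Proposition 1.4.** *Let $\Delta=p^+-p$ and $\beta=80L^{-5}$. Then*
$$\mathbb E\langle\Delta,z\rangle\le4\beta N,\qquad \mathbb E\|\Delta\|_1\le\beta N,\qquad |\langle p^+,z\rangle|\le40L.$$

*Proof.* For $u\in\mathcal P$ we have $S_c(u)\le Lu(c)$. Hence, for every vector $f$ and nonempty set $E\subseteq\mathcal K$,
$$f^\top\nabla^2\Psi(u)f\ \ge\ L^7\sum_c\Big(\frac1\eta+\frac1{S_c(u)}\Big)\sum_{x\in c}\frac{f_x^2}{u_x}\ \ge\ \frac{L^6\big(\sum_{x\in E}|f_x|\big)^2}{u(E)\min\{\eta,u(\bar E)\}},\tag{4}$$
where the last step is the Cauchy–Schwarz inequality.

If $z=0$ then $\Delta=0$. Otherwise let the chosen test have target $I$ and weight $m$, and put $\rho=\rho_I$. Let $f=\sigma\Delta$, where $\sigma\in(0,1]$ is largest subject to
$$a:=\sum_{x\in I}|f_x|\le m,\qquad \bar a:=\sum_{x\in\bar I}|f_x|\le p(\bar I).$$
Optimality of $p^+$ and convexity give $\langle\nabla\Psi(p+f)-\nabla\Psi(p),f\rangle\le\langle z,f\rangle$. On the segment from $p$ to $p+f$ we have $u(I)\le2m$ and $u(\bar I)\le2p(\bar I)$. Integrating (4) with $E=I$, $\bar I$ and $\mathcal K$ yields
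$$L^6\max\Big\{\frac{a^2}{4m\rho},\ \frac{\bar a^2}{4p(\bar I)\rho},\ \frac{\|f\|_1^2}\eta\Big\}\le\langle z,f\rangle\le\frac{20La}m.$$

The first term and (1) give $a\le\beta\rho<\epsilon\rho\le m$. The second then gives $\bar a^2\le\beta p(\bar I)^2$. Neither constraint is tight, so $f=\Delta$. Consequently $\langle\Delta,z\rangle\le4\beta\rho/(\delta m)$. The third term and $\eta\le\rho/m$ give $\|\Delta\|_1\le\beta\rho/m$.

Multiplying by $\delta m_e\Pr(\xi_e\ne0)$ and summing over tests proves the first two claims. The third follows from $p^+(I)\le2m$. $\square$

We now consider one phase, conditionally on everything before it. Number its rounds from $1$. Let $T'$ be the number of rounds left in the game and $\tau\le T'$ the last round of the phase. For the analysis, let the phase run on to $T'$ regardless of $Z$.

Let $p_s$ and $q_s$ be the distributions in force in round $s$. Let $\chi_s$ indicate that an active window starts at $s$, and give its quantities the index $s$. Let $\mathcal F_s$ be generated by the bits before round $s$ and the randomness of the active windows that end before round $s$. Then $p_s$ and the event $\{s\le\tau\}$ are $\mathcal F_s$-measurable, and
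$$\Pr(\chi_s=1\mid\mathcal F_s)=\alpha\qquad(s\le T'-B+1).\tag{5}$$

**Proposition 1.5.** *For every $x\in\mathcal K$ we have $\mathbb E\sum_{t\le\tau}(g_t(x)-g_t(x_t))\le O(L^9/\eta+L^{10}w)$.*

*Proof.* Let $u\in\mathcal P$ put mass $1-1/T$ on $x$ and spread the rest uniformly. Conditioning on all bits and using Observation 1.2,
$$\mathbb E\sum_{t\le\tau}g_t(x_t)=\mathbb E\sum_{t\le\tau}\langle q_t,g_t\rangle+\mathbb E\sum_{s\le\tau}\chi_s\omega_s.$$
By (5) and Proposition 1.1,
$$\frac1\alpha\mathbb E\sum_{s\le\tau}\chi_s\langle u,z_s\rangle\ge\mathbb E\sum_{s\le\min\{\tau,T'-B+1\}}\big(\langle u,g_{s+B-1}\rangle-\langle q_s,g_s\rangle\big)\ge\mathbb E\sum_{t\le\tau}\big(g_t(x)-\langle q_t,g_t\rangle\big)-B.$$

Optimality in line 7 gives $\langle u-p^+,z\rangle\le D_\Psi(u,p)-D_\Psi(u,p^+)$. Telescoping and Observation 1.1 yield
$$\sum_{s\le\tau}\chi_s\langle u-p_s^+,z_s\rangle\le\max_{\mathcal P}\Psi-\min_{\mathcal P}\Psi=O(L^8/\eta+L^9w).$$
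The quantity to be bounded is therefore at most
$$B+O(L^9/\eta+L^{10}w)+\mathbb E\sum_{s\le\tau}\chi_sY_s.$$
By Proposition 1.4, $|Y_s|=O(L^2)$. The stopping rule thus bounds the last sum by $4L^9/\eta+O(L^2)$. $\square$

**Proposition 1.6.** *Against a $(V,J)$-player, a phase with $\eta\le1/R(V,J)$ exceeds its budget with probability at most $1/T$.*

*Proof.* For $s\le T'-B+1$, let $\kappa_s$ be the cost of the window starting at $s$ under the belief $p_s$. Put
$$X_s=\chi_s\big(Y_s+B\|\Delta_s\|_1\big)-\langle p_s,g_{s+B-1}-g_s\rangle.$$
With $\Phi_s=\langle p_s,g_s+\dots+g_{s+B-2}\rangle\in[0,B]$ we have
$$\langle p_s,g_{s+B-1}-g_s\rangle\le\Phi_{s+1}-\Phi_s+B\|p_{s+1}-p_s\|_1.$$
Every update completed by round $n$ belongs to a window started by round $n$. Hence, for all $n\le T'-B+1$,
$$\sum_{s\le n}\chi_sY_s\le B+\sum_{s\le n}X_s.\tag{6}$$

Condition on $\mathcal F_s$. By (5) and Propositions 1.3 and 1.4,
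$$\mathbb EX_s\le\tfrac\alpha2W-\alpha\mathbb E\omega+5\beta N+O(\kappa_s)\le-\tfrac\alpha4W+O(\kappa_s),$$
since $\beta N=O(W/L^2)$. Moreover $|X_s|=O(L^2)$.

If $\kappa_s>0$, then $\eta\Pr(X_s\ne0)\le\kappa_s$. If $\kappa_s=0$, then $X_s\ne0$ requires an active window with $z\ne0$ or $\omega\ne0$. In that case (1) and Proposition 1.3 give
$$\eta\Pr(X_s\ne0)\le\alpha(\delta N+W)=O(\alpha L^2W).$$
So for $\lambda=\eta L^{-7}$ and an absolute constant $A'$, we have $|\lambda X_s|\le1$ and
$$\mathbb E[X_s+\lambda X_s^2\mid\mathcal F_s]\le A'\kappa_s.$$

The variable $X_s$ is $\mathcal F_{s+B}$-measurable, and $e^a\le1+a+a^2$ for $|a|\le1$. Along each residue class of $s$ modulo $B$, the process $\exp(\lambda\sum(X_s-A'\kappa_s))$ is therefore a supermartingale. By the maximal inequality it ever exceeds $e^L$ with probability at most $e^{-L}$. As $Be^{-L}\le1/T$, inequality (6) shows that, with probability at least $1-1/T$, the account never exceeds
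$$B+\frac{BL^8}\eta+A'\sum_s\kappa_s\ \le\ \frac{3L^9}\eta+A'\sum_s\kappa_s.\tag{7}$$

It remains to bound the costs. Write $R=R(V,J)$ and choose $k$ with $J/k+\sqrt{d_kJ}\le R$. Each transition between consecutive rounds lies in fewer than $B$ windows. Windows without a jump thus have total cost at most $B\eta V$. For the at most $BJ$ other windows, use
$$\eta k_c\le\eta+\sqrt{\eta p(c)}\le2\eta k+p(c)/k$$
and Observation 1.1 to get
$$\kappa_s\le\sum_c\Big(2\eta\min\{|c|,k\}+\frac{p(c)}k\Big)\le2\eta Ld_k+\frac1k.$$
Hence $\sum_s\kappa_s\le B(\eta R^2+2L\eta R^2+R)=O(L^2/\eta)$. So (7) is at most $4L^9/\eta$. $\square$

*Proof (of Theorem 1).* We may assume $R=R(V,J)\le T$. Let $\eta^*$ be the first learning rate that is at most $1/R$. There are $O(L)$ phases up to and including that of $\eta^*$, and their values of $1/\eta$ sum to at most $4R$. By Proposition 1.5, their regret against the best static setting is $O(L^9R+L^{11}w)$. By Proposition 1.6, later phases occur with probability at most $1/T$, so they add at most $1$. $\square$

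On a chain, the same algorithm also follows a changing comparator.

**Corollary 1.** *If $\mathcal K$ is a chain and the player is an oblivious $(V,J)$-player, the expected number of mistakes of* GPM *exceeds that of any fixed sequence of settings with $S$ switches by at most $O((S+1)R(V,J)\ln^{11}(KT))$.*

*Proof.* Now $1\le S_c\le L$, so $\|\nabla\Psi\|_\infty\le2L^8/\eta$ and $D_\Psi=O(L^8/\eta)$ throughout $\mathcal P$. In Proposition 1.5, use for window $s$ the distribution $u$ of the comparator's setting in round $s+B-1$. The telescoping sum splits into at most $S+1$ pieces. The rest is unchanged. $\square$

The regret is thus negative whenever such a sequence beats the best static setting by more than this margin.

## 6 Adversaries

Random players show that every term of $R(V,J)$ is needed. Players who anticipate or react to the master show that the assumptions of Theorem 1 are needed.

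### 6.1 Stochastic Adversary

**Theorem 2.** *On every partially ordered set with $2\le K<\infty$, if $w,V,J\le T$, then every master has regret $\Omega(R(V,J))$ against some oblivious $(V,J)$-player, even if it knows $V$ and $J$.*

*Proof.* It suffices to force each term separately, in expectation over a random $(V,J)$-player.

*Gradual change.* Take consecutive vertices $a,a'$ in a linear extension of the order. Make all earlier vertices too easy and all later ones too difficult. Let $n=\lfloor V/2\rfloor$. In rounds $1,3,\dots,2n-1$, label $(a,a')$ by $(+1,0)$ or $(0,-1)$ according to independent fair coins. In all other rounds label them $(0,0)$.

At most one label changes per round, and at most $V$ in total. The master makes at least $n/2$ mistakes in expectation. The better of $a,a'$ makes $n/2-\Omega(\sqrt n)$. This forces $\Omega(\sqrt V)$ for $V\ge2$, and otherwise $\sqrt V\le w$.

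*Width.* Choose $a$ uniformly from a largest antichain. In every round make $a$ green, all other vertices at or below a member of the antichain too easy, and the rest too difficult. Until $a$ is played, the feedback is the same as if $a$ were too easy. Round $t$ therefore succeeds with probability at most $t/w$, and the regret is at least $(w-1)/2$. For $w=1$, holding one of the two random labellings above fixed forces regret at least $\frac12$.

*Jumps.* Let $J\ge1$ and $k\ge2$. Let $E$ be a union of $k$ antichains of size $d=d_k\ge2$. Let $\mathrm{rk}(x)\le k$ be the largest size of a chain of $E$ lying at or below $x$. This function is monotone, and $x\prec a\in E$ implies $\mathrm{rk}(x)<\mathrm{rk}(a)$.

Put $\varepsilon=\frac18\min\{1/k,\sqrt{d/J}\}$ and choose $a\in E$ uniformly. In each round $t\le J$, draw an independent uniform $\zeta_t\in[0,1]$. Make $x$

- too difficult if $\zeta_t<\frac14+\varepsilon(\mathrm{rk}(x)-\mathbf 1[x=a])$,
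- too easy if $\zeta_t>\frac34+\varepsilon\,\mathrm{rk}(x)$, and
- green otherwise.

After round $J$, make all vertices green. Both thresholds are monotone, so this is a $(0,J)$-player. In the first $J$ rounds, $a$ is green with probability $\frac12+\varepsilon$ and every other vertex with probability $\frac12$.

Let $\mathbb E_0$ refer to the process without the term $\mathbf 1[x=a]$, and let $T_a$ count the plays of $a$ in the first $J$ rounds. Only these plays distinguish the two processes. Each has relative entropy at most its chi-squared divergence, which is at most $6\varepsilon^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_aT_a\le\mathbb E_0T_a+J\sqrt{3\varepsilon^2\,\mathbb E_0T_a}.$$
The average over $a$ is at most $J/d+J\varepsilon\sqrt{3J/d}\le3J/4$. The regret is therefore at least
$$\frac{\varepsilon J}4=\frac1{32}\min\Big\{\frac Jk,\sqrt{d_kJ}\Big\}.$$

Take the least $k\ge2$ with $\sqrt{d_kJ}\ge J/k$. If $k>2$, then
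$$\sqrt{d_kJ}\le\sqrt{2d_{k-1}J}<\frac{\sqrt2J}{k-1}\le\frac{3J}k,$$
so the regret is at least $F(J)/128$. If $k=2$, then $J\le4d_2\le8w$ and $F(J)\le8w$, which the width term covers. $\square$

### 6.2 Evil Adversary

A deterministic master can be simulated in advance. In the first construction above, an oblivious player can then make it err in all $n$ chosen rounds, while one of $a,a'$ errs at most $n/2$ times. Every deterministic master, POSM included, therefore has regret at least $\lfloor T/2\rfloor/2$ against some player who changes at most one label per round. Smoothness alone cannot give POSM sublinear regret.

If the player may react to past choices, randomisation does not rescue the bound of Theorem 1. The adaptive adversary of [4] resamples only the loss of the arm just played, and forces regret $\Omega(\sqrt{wT})$ on $w$ arms for $2\le w\le T$. It can be placed on a largest antichain, with loss $1$ meaning 'too easy' and the other vertices labelled as in the width construction. At most one label then changes per round, yet the width multiplies the horizon.

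## 7 Conclusions

We studied difficulty adjustment for oblivious players who change gradually and sometimes jump. For $w,V,J\le T$, the minimax regret on every finite partially ordered set is $w+\sqrt V+F(J)$, up to a factor polylogarithmic in $KT$. One algorithm attains it without knowing $V$ or $J$. This answers the request of [8] for better bounds under realistic assumptions: up to logarithms, the structure of the order matters only for the initial search and for the jumps.

It remains open to find the correct logarithmic factors, to obtain the same guarantee with an algorithm simple enough for a real game, and to determine the optimal regret against changing comparators on general orders.
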